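\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\e}{\textup{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Optimal Convergence Rates of Functional Learning Methods for Conditional Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
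\maketitle

\begin{abstract}
We study the minimization of $\Eb\{g(\Eb[f(X,Y,\beta)\mid X])\}$ from a stream of independent pairs $(X,Y)$, when the conditional expectation belongs to a given model class. The goal is to bring both the gradient of the objective and the error of the model below $\eps$. For every bounded convex symmetric class, we determine how many observations must be processed, in terms of the fat-shattering dimension $\fat(\eps)$ of the class, up to logarithmic factors in the bound and in the scale $\eps$. If $g$ has a Lipschitz gradient, the answer is $\fat(\eps)\,\eps^{-3}$: the cost of $1/\eps$ regressions. If $g$ also has a Lipschitz Hessian, the answer is $\eps^{-3}+\fat(\eps)\,\eps^{-2}$: the cost of ordinary stochastic optimization plus that of one regression. The upper bounds hold for arbitrary bounded classes, need no {\L}ojasiewicz condition, and do not depend on the dimension of $\beta$. In particular, we obtain the optimal dependence on the {\L}ojasiewicz constant for linear architectures, and the optimal rates $N^{-2/5}$ and $N^{-1/2}$ for kernel models in the two cases.
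\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:CO}
\min_{\beta\in\Rb^{n_\beta}} G(\beta)\triangleq\Eb\big\{g(F_\beta(X))\big\},\qquad
F_\beta(X)\triangleq\Eb[f(X,Y,\beta)\mid X],
\end{equation}
in which $f$ takes values in $\Rb^{n_f}$, and $f$ and $g$ are smooth but need not be convex. Instrumental variable regression and Bellman residual minimization have this form. In both, the data arrive as independent pairs $(X,Y)$, and a context $X$ may never occur twice. Methods that sample $Y$ conditionally on $X$ \cite{HK,Hu} are then unavailable.

Ref.~\cite{RY} proposed to learn a model $\varPsi$ of $F_\beta$ while $\beta$ is being optimized. Smith and Ruszczy\'nski \cite{SR} measured the progress of this method by a weighted version of
\begin{equation}\label{eq:V}
V(\beta,\varPsi)\triangleq\|\nabla G(\beta)\|^2+\tfrac12\,\Eb\big[\|F_\beta(X)-\varPsi(X)\|^2\big],
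\end{equation}
and obtained the rate $\Oc(N^{-1/2})$ after $N$ observations. They assume that the model error satisfies a uniform {\L}ojasiewicz inequality with a constant $M$. For a linear architecture, $M$ is inversely proportional to the least eigenvalue of the Gram matrix, and their estimate gives $\Eb[V]\le\eps^2$ after $\Oc(M^2\eps^{-4})$ observations. This leaves three questions. Is the rate optimal? Is the dependence on $M$ necessary? What is the rate for kernel and other nonparametric models, for which no finite $M$ exists?

Several special cases have been studied. Ref.~\cite{Dai} treats convex problems by duality, and Ref.~\cite{Chen} treats instrumental variable regression with streaming data. For $d$ equally likely contexts, which the method may sample at will, Ref.~\cite{Jiang} obtains the complexity $\Oc(d\eps^{-3})$, and $\Oc(\eps^{-3})$ if $\nabla g$ is linear. For a quadratic outer loss, Ref.~\cite{EK} removes the first-order effect of the regression error from the gradient. That analysis requires a model of $\nabla_\beta F$ as well, passes over a fixed sample at every step, and has constants that depend on $n_\beta$. For ordinary stochastic optimization under mean-square smoothness, the complexity is $\Theta(\eps^{-3})$ \cite{Arj,Fang}. We know of no matching bounds for \eqref{eq:CO} that account for the size of the model.

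We answer the three questions by determining the complexity for a general model class $\Hc$. Let $\mathsf N_1(\eps)$ be the number of observations that must be processed to guarantee $\Eb[V]\le\eps^2$ when $\nabla g$ is Lipschitz, and let $\mathsf N_2(\eps)$ be this number when $\nabla^2g$ is Lipschitz too. For convex symmetric $\Hc$ with the fat-shattering dimension $\fat(\cdot)$, we prove that
\begin{equation}\label{eq:main}
\mathsf N_1(\eps)=\widetilde\Theta\Big(\frac{\fat(\eps)}{\eps^{3}}\Big),\qquad
\mathsf N_2(\eps)=\widetilde\Theta\Big(\frac1{\eps^{3}}+\frac{\fat(\eps)}{\eps^{2}}\Big).
\end{equation}
The tilde hides logarithmic factors, also in the argument of $\fat$; the precise statements are Theorems \ref{t:upper}, \ref{t:lower1}, and \ref{t:lower2}. One regression to accuracy $\eps$ takes about $\fat(\eps)\eps^{-2}$ observations. Thus the model has to be paid for $1/\eps$ times in the first case, and once in the second. The resulting optimal rates for $\Eb[V]$, up to logarithms, are as follows.
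\begin{center}
\begin{tabular}{lcc}
\hline
Model & Lipschitz $\nabla g$ & Lipschitz $\nabla^2 g$\\
\hline
Linear, with {\L}ojasiewicz constant $M$ & $(M/N)^{2/3}$ & $N^{-2/3}+M/N$\\
Unit ball of a Hilbert space & $N^{-2/5}$ & $N^{-1/2}$\\
H\"older ball of order $\nu$ on $[0,1]^{n_X}$ & $N^{-2\nu/(3\nu+n_X)}$ & $N^{-2/3}+N^{-2\nu/(2\nu+n_X)}$\\
\hline
\end{tabular}
\end{center}
Hence the rate $N^{-1/2}$ can be improved for linear architectures. For kernel models, with the smoothness of $g$ assumed in \cite{SR}, no stream method attains it. The lower bound on $\mathsf N_1$ holds for the gradient term of \eqref{eq:V} alone, and even for convex $g$.

These are statements about oracle complexity. An observation is counted each time it is visited, and we make no claim about the arithmetic cost of fitting a general class. We use uniform bounds where \cite{SR} uses moment bounds, and we evaluate each observation at two points. The lower bound on $\mathsf N_1$ uses a logarithmic $n_f$ in general, and $n_f=3$ for the first two rows of the table.

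\section{Assumptions and Basic Properties}

Vectors carry the Euclidean norm, matrices the operator norm, and $\|\phi\|_2^2\triangleq\Eb\|\phi(X)\|^2$. The gradient $\nabla_\beta f$ is an $n_\beta\times n_f$ matrix. The letter $C$ denotes absolute constants, which may differ between occurrences. The contexts lie in a standard Borel space, and $\Hc$ is a pointwise separable class of measurable functions from this space to $[-1,1]$. We normalize all problem constants to one.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} $\|\nabla g\|\le1$, and $\nabla g$ is $1$-Lipschitz.
\item\label{A2} For all $(x,y)$, $(x',y')$, and $\beta$, the map $\nabla_\beta f(x,y,\cdot)$ is $1$-Lipschitz, and
\[
\|\nabla_\beta f(x,y,\beta)\|\le1,\qquad \|f(x,y,\beta)-f(x',y',\beta)\|\le1 .
\]
\item\label{A3} $G(0)-\inf G\le1$.
\item\label{A4} For every $\beta$, each component of $F_\beta$ is a.s.\ the sum of a constant and an element of $\Hc$.
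\end{enumerate}
We refer to \ref{A1}--\ref{A4} as \emph{Case 1}. In \emph{Case 2} we add one more condition.
\begin{enumerate}[resume,label=\textbf{(A\arabic*)}]
\item\label{A5} The Hessian $\nabla^2g$ exists and is $1$-Lipschitz.
\end{enumerate}
If $F_\beta$ is uniformly bounded, Case 2 covers the quadratic loss, after rescaling and a modification of $g$ outside the range of $F_\beta$. In both cases, $\nabla G(\beta)=\Eb[\nabla_\beta f(X,Y,\beta)\nabla g(F_\beta(X))]$ is bounded by $1$ and is $2$-Lipschitz.

A method knows $g$ and $\Hc$. Its only access to $f$ and to the i.i.d.\ observations $(X^i,Y^i)$ is by \emph{calls}: the call $(i,\beta)$ returns $X^i$, $f^i(\beta)\triangleq f(X^i,Y^i,\beta)$, and $\nabla f^i(\beta)$. A \emph{$q$-point stream method with $N$ visits} follows a sequence of indices $i_1,\dots,i_N$ chosen independently of the data. During visit $k$ it makes at most $q$ calls with the index $i_k$, at adaptively chosen points. At the end it returns a pair $(\hat\beta,\hat\varPsi)$. Randomization, memory, and computation are unrestricted. The method of \cite{RY,SR} has $q=1$ and $i_k=k$. Repeated passes over a data set, reshuffling, and sampling with replacement are also covered. We define $\mathsf N_1(\eps)$ and $\mathsf N_2(\eps)$ as the least $N$ for which a two-point stream method achieves $\Eb[V(\hat\beta,\hat\varPsi)]\le\eps^2$ on all problems of the respective case, with given $\Hc$ and $n_f$ and with arbitrary $n_\beta$.

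Let $H(\gamma)$ be the supremum, over finitely supported probability measures $\mu$, of the logarithm of the size of a smallest $\gamma$-net of $\Hc$ in $L^2(\mu)$, with centers in $\Hc$. Points $x_1,\dots,x_d$ are \emph{$\gamma$-shattered} if there are levels $l_i$ such that for each $\sigma\in\{\pm1\}^d$ some $\psi_\sigma\in\Hc$ satisfies $\sigma_i(\psi_\sigma(x_i)-l_i)\ge\gamma$ for all $i$. The largest such $d$ is $\fat(\gamma)$.

We use three known results. First, by \cite[Thm.~1]{MV},
\begin{equation}\label{eq:MV}
H(\gamma)\le C\fat(\gamma/C)\ln(2/\gamma),\qquad 0<\gamma<1 .
\end{equation}
Second, let $\|\cdot\|_{(n)}$ be the empirical $L^2$ norm on $n$ independent contexts. For a class of real functions bounded by $b$, with the entropy $H'$ defined as above, \cite[Thm.~11.2]{GKKW} gives
\begin{equation}\label{eq:GKKW}
\mathbb P\big[\exists\,\phi:\ \|\phi\|_2>2\|\phi\|_{(n)}+\gamma\big]\le3\exp\Big(H'\big(\tfrac{\sqrt2}{24}\gamma\big)-\frac{n\gamma^2}{288\,b^2}\Big).
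\end{equation}
Third, let $Z_i$ be random vectors adapted to a filtration $\{\Fc_i\}$, with $\|Z_i\|\le b$ and $\Eb[\|Z_i\|^2\mid\Fc_{i-1}]\le\sigma^2$. By \cite[Thm.~3.4]{Pin}, in any dimension and with probability at least $1-2\e^{-z}$,
\begin{equation}\label{eq:Bern}
\Big\|\frac1n\sum_{i=1}^n\big(Z_i-\Eb[Z_i\mid\Fc_{i-1}]\big)\Big\|\le2\sigma\sqrt{\frac zn}+\frac{2bz}{n}.
\end{equation}

\begin{lemma}\label{l:cube}
If $\Hc$ is convex and symmetric and $x_1,\dots,x_d$ are $\gamma$-shattered, then the restriction of $\Hc$ to these points contains $[-\gamma,\gamma]^d$.
\end{lemma}
\begin{proof}
The functions $\psi=(\psi_\sigma-\psi_{-\sigma})/2$ belong to $\Hc$ and satisfy $\sigma_i\psi(x_i)\ge\gamma$. The support function of the convex hull of their restrictions is therefore at least $\gamma\|\cdot\|_1$, which is the support function of the cube.
\end{proof}

Our method has a single parameter, an integer $J\ge1$. We set
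\begin{equation}\label{eq:par}
\begin{gathered}
K\triangleq2^J,\qquad\rho\triangleq1/K,\qquad\gamma_0\triangleq\rho/(6\sqrt{n_f}),\\
z_0\triangleq4\ln K,\qquad z\triangleq\big\lceil12\,n_f\big(H(\gamma_0/36)+\ln(1/\gamma_0)\big)\big\rceil,
\end{gathered}
\end{equation}
and assume that $z$ is finite.

\begin{lemma}\label{l:dict}
Under Assumption \textup{\ref{A4}}, from $CzK^2$ contexts one can construct a finite set $\Dc$ of $\Rb^{n_f}$-valued functions, bounded by $2$ in norm, with $z_0+4\ln|\Dc|\le z$. With probability at least $1-3\e^{-z_0}$, it satisfies
\begin{equation}\label{eq:dict}
\min_{\phi\in\Dc}\|a+\phi-F_\beta\|_2\le\rho
\end{equation}
for all $\beta$ and all $a\in\Rb^{n_f}$ such that $\|F_\beta(X)-a\|\le2$ a.s.
\end{lemma}
\begin{proof}
Take $n=\lceil1152(2H(\gamma_0/36)+z_0)/\gamma_0^2\rceil$ contexts and a smallest $\gamma_0$-net of $\Hc$ in $\|\cdot\|_{(n)}$. By \eqref{eq:GKKW} for the class $\Hc-\Hc$, it is a $3\gamma_0$-net in $\|\cdot\|_2$ with the stated probability. Each component of $F_\beta-a$ is an element of $\Hc$ plus a constant in $[-3,3]$. Add to the net the constants of a grid of mesh $3\gamma_0$ in $[-3,3]$, form all $n_f$-tuples, and project their values on the ball of radius $2$. The approximation error is at most $6\gamma_0\sqrt{n_f}=\rho$, and $\ln|\Dc|\le n_f(H(\gamma_0)+2\ln(1/\gamma_0))$.
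\end{proof}

The next lemma is the standard estimate for least squares over a finite set. We need it for responses whose regression functions change adaptively.

\begin{lemma}\label{l:LS}
Let $(X^i,y^i)$, $i=1,\dots,n$, be adapted to $\{\Fc_i\}$, where $X^i$ is a copy of $X$ independent of $\Fc_{i-1}$ and $\|y^i\|\le4$. Put $\bar y(x)\triangleq\frac1n\sum_i\Eb[y^i\mid\Fc_{i-1},X^i=x]$. Let $\Ec$ be a fixed set of functions bounded by $4$, with $z_0+2\ln|\Ec|\le z$, and let $\hat\phi$ minimize $\sum_i\|\phi(X^i)-y^i\|^2$ over $\Ec$. Then, with probability at least $1-2\e^{-z_0}$,
\[
\|\hat\phi-\bar y\|_2\le C\Big(\min_{\phi\in\Ec}\|\phi-\bar y\|_2+\sqrt{z/n}\Big).
\]
\end{lemma}
\begin{proof}
For $\phi,\phi'\in\Ec$, let $Z_i=\|\phi(X^i)-y^i\|^2-\|\phi'(X^i)-y^i\|^2$. Then $|Z_i|\le16\|\phi(X^i)-\phi'(X^i)\|$. Since $Z_i$ is affine in $y^i$, the average of the conditional means of the $Z_i$ equals $\|\phi-\bar y\|_2^2-\|\phi'-\bar y\|_2^2$. Apply \eqref{eq:Bern} to all pairs at once, and then take for $\phi$ the fit $\hat\phi$ and for $\phi'$ the best approximation of $\bar y$. Their errors $\hat e$ and $e$ satisfy $\hat e^2\le e^2+C(\hat e+e)\sqrt{z/n}+Cz/n$, which implies the assertion.
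\end{proof}

\section{Method}\label{s:method}

In Case 2, we correct the gradient for the error of the model. This requires estimates of quantities of the form
\[
\Bc(A,b)\triangleq\Eb\big[\bar A(X)\,\bar b(X)\big],\qquad \bar A\triangleq\Eb[A\mid X],\quad\bar b\triangleq\Eb[b\mid X],
\]
where the matrix $A(X,Y)$ and the vector $b(X,Y)$ have norms at most $1$. A finite set $\Ec$ of candidates for $\bar b$ is given, but there is no model of $\bar A$. We use balancing weights, in the spirit of \cite{Gu,HW}. Project the values of the candidates on the unit ball, and take three new batches $I_1,I_2,I_3$ of $n$ observations each. Write $A_i=A(X^i,Y^i)$ and $b_i=b(X^i,Y^i)$. Let $\hat\phi\in\Ec$ be the least squares fit to the $b_i$ on $I_1$. Choose matrices $W_i$ with $\|W_i\|\le1$, $i\in I_3$, that minimize
\begin{equation}\label{eq:balance}
\max_{u\in\Ec-\hat\phi}\bigg\{\Big\|\frac1n\sum_{i\in I_3}W_iu(X^i)-\frac1n\sum_{i\in I_2}A_iu(X^i)\Big\|-\frac1n\sum_{i\in I_3}\|u(X^i)\|^2\bigg\}.
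\end{equation}
These weights depend on $I_3$ only through its contexts. The estimate is
\[
\hat\Bc_n(A,b;\Ec)\triangleq\frac1n\sum_{i\in I_3}\Big(A_i\hat\phi(X^i)+W_i\big(b_i-\hat\phi(X^i)\big)\Big).
\]

The method first constructs $\Dc$. Starting from $\beta=0$, it then runs $K$ epochs of $K$ iterations, each epoch beginning where the previous one ended. Within an epoch, we denote the iterates by $\beta^0,\dots,\beta^K$. One new observation provides the \emph{anchor} $a=f^i(\beta^0)$. Iteration $k=0,\dots,K-1$ consists of four steps.

\medskip\noindent\emph{Step 1 (fit).} Let $B=zK$ in Case 1 and $B=z$ in Case 2. If $k=0$, read $KB$ new observations and assign them the responses $y^i=f^i(\beta^0)$. If $k\ge1$, read $B$ new observations and assign them the extrapolated responses
\begin{equation}\label{eq:resp}
y^i=f^i(\beta^k)+(K+k-1)\big(f^i(\beta^k)-f^i(\beta^{k-1})\big).
\end{equation}
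Let $\hat\varPsi^k\in a+\Dc$ be the least squares fit to all $(K+k)B$ responses of the epoch.

\medskip\noindent\emph{Step 2 (clip).} If $k=0$, set $\varPsi^0=\hat\varPsi^0$ and $h=1$. Otherwise, let the \emph{parent} $p$ be $k$ minus the largest power of two dividing $k$, and set $h=(k-p)\rho$. For each $x$, let $\varPsi^k(x)$ be the projection of $\hat\varPsi^k(x)$ on the ball of radius $h$ about $\varPsi^p(x)$.

\medskip\noindent\emph{Step 3 (estimate the gradient).} Define the following functions of $(x,y)$, with $f$ evaluated at $\beta^k$:
\[
\alpha^k\triangleq\nabla_\beta f\,\nabla g(\varPsi^k),\qquad A^k\triangleq\nabla_\beta f\,\nabla^2g(\varPsi^k),\qquad b^k\triangleq f-\varPsi^k .
\]
With $n=\lceil z_0(hK)^2+zhK\rceil$, and with new observations for every term, compute
\begin{equation}\label{eq:rec}
\begin{aligned}
\tilde\Gamma^k={}&\tilde\Gamma^p+\frac1n\sum_{i}(\alpha^k-\alpha^p)(X^i,Y^i)\\
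&+8h\,\hat\Bc_n\Big(\frac{A^k-A^p}{2h},\frac{b^k}4;\frac{a+\Dc-\varPsi^k}{4}\Big)
+2h\,\hat\Bc_n\Big(A^p,\frac{b^k-b^p}{2h};\frac{\Dc-\Dc-\varPsi^k+\varPsi^p}{2h}\Big).
\end{aligned}
\end{equation}
For $k=0$, all objects with the index $p$ are zero and the last term is omitted. In Case 1, the entire second line is omitted.

\medskip\noindent\emph{Step 4 (move).} Set $\beta^{k+1}=\beta^k-\rho\,\tilde\Gamma^k/\|\tilde\Gamma^k\|$, with $0/0=0$.

\medskip
The output $\hat\beta$ is the iterate with the smallest $\|\tilde\Gamma^k\|$ over all epochs. The output $\hat\varPsi$ is the least squares fit to $zK^2$ new responses $f^i(\hat\beta)$ in $a+\Dc$, where $a$ is a new anchor taken at $\hat\beta$. Each observation is visited once and evaluated at no more than two points.

Formula \eqref{eq:resp} transfers the recursive correction of \cite{CO,Fang,Jiang} from the estimator to the responses, so that it applies to any class. The nested batches of Step 3 follow the idea of \cite{ZXG}.

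\section{Convergence Rate Analysis}

In Lemmas \ref{l:track} and \ref{l:grad}, we condition on a set $\Dc$ satisfying \eqref{eq:dict} and consider one epoch. We write $F^k=F_{\beta^k}$, and set $r=\rho$ in Case 1 and $r=\sqrt\rho$ in Case 2. The iterates of an epoch stay within distance $1$ of $\beta^0$. Hence $\|f(x,y,\beta^k)-a\|\le2$ by \ref{A2}, and \eqref{eq:dict} applies to every $F^k$.

\subsection{Tracking error of the model}

\begin{lemma}\label{l:track}
With probability at least $1-2K\e^{-z_0}$, we have $\|\varPsi^k-F^k\|_2\le CJr$ for all $k<K$. Moreover, $\|\varPsi^k(x)-a\|\le2$ for all $x$.
\end{lemma}
\begin{proof}
The responses satisfy $\|y^i-a\|\le2+2K\rho=4$. The sum of their regression functions telescopes:
\[
KB\,F^0+B\sum_{j=1}^k\big((K+j)F^j-(K+j-1)F^{j-1}\big)=(K+k)B\,F^k .
\]
Since $z/(KB)=r^2$, Lemma \ref{l:LS} for the responses $y^i-a$ gives $\|\hat\varPsi^k-F^k\|_2\le Cr$.

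The point $(\varPsi^p+F^k-F^p)(x)$ lies in the ball used in Step 2. Therefore, for every $x$,
\[
\|(\varPsi^k-\hat\varPsi^k)(x)\|\le\|(\varPsi^p-F^p)(x)\|+\|(F^k-\hat\varPsi^k)(x)\|,
\]
and thus $\|\varPsi^k-F^k\|_2\le\|\varPsi^p-F^p\|_2+2\|\hat\varPsi^k-F^k\|_2$. The chain of parents reaches $0$ in at most $J$ steps, which proves the first claim. The second follows by induction, because $\varPsi^k(x)$ lies on the segment between $\varPsi^p(x)$ and $\hat\varPsi^k(x)$.
\end{proof}

\subsection{Accuracy of the gradient estimates}

In the next estimate, the size of the class enters through $z/n$, with no term of order $\sqrt{z/n}$.

\begin{lemma}\label{l:bilinear}
If $z_0+2\ln|\Ec|\le z$ and $\min_{\phi\in\Ec}\|\phi-\bar b\|_2\le e$, then, with probability at least $1-C\e^{-z_0}$,
\[
\|\hat\Bc_n(A,b;\Ec)-\Bc(A,b)\|\le C\big(\sqrt{z_0/n}+z/n+e\big).
\]
\end{lemma}
\begin{proof}
The projection of the candidates does not increase their distance to $\bar b$, and allows us to assume that $e\le2$. Let $\phi^*$ be the best candidate, and let $u^*=\phi^*-\hat\phi$. By Lemma \ref{l:LS}, $\|u^*\|_2^2\le C(e+z/n)$.

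Condition on $I_1$. For $u\in\Ec-\hat\phi$, consider the average of $Au$ on $I_2$ and the averages of $\bar Au$ and $\|u\|^2$ on $I_3$. By \eqref{eq:Bern}, the union bound, and Young's inequality, each of them is within $\frac13\|u\|_2^2+Cz/n$ of its mean, simultaneously for all $u$. The first two have the same mean. Consequently, the feasible weights $W_i=\bar A(X^i)$ give \eqref{eq:balance} a value of at most $Cz/n$. The optimal weights do at least as well, and taking $u=u^*$ we obtain
\begin{equation}\label{eq:ustar}
\Big\|\frac1n\sum_{i\in I_3}W_iu^*(X^i)-\Eb[\bar Au^*]\Big\|\le2\|u^*\|_2^2+\frac{Cz}n\le C\Big(e+\frac zn\Big).
\end{equation}
The error $\hat\Bc_n-\Bc$ is the sum of the vector in \eqref{eq:ustar} and the three vectors
\begin{gather*}
\frac1n\sum_{I_3}A_i\hat\phi(X^i)-\Eb[\bar A\hat\phi],\qquad
\frac1n\sum_{I_3}W_i\big(b_i-\bar b(X^i)\big),\\
\frac1n\sum_{I_3}W_i(\bar b-\phi^*)(X^i)-\Eb[\bar A(\bar b-\phi^*)].
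\end{gather*}
The first is an average of bounded, centered, independent terms. So is the second, conditionally on $I_1$, $I_2$, and the contexts of $I_3$. The norm of the third is at most $e+\frac1n\sum_{I_3}\|(\bar b-\phi^*)(X^i)\|$, and this average has mean at most $e$. Three applications of \eqref{eq:Bern}, with $z_0$ in place of $z$, complete the proof.
\end{proof}

\begin{lemma}\label{l:grad}
With probability at least $1-CK\e^{-z_0}$, we have $\|\tilde\Gamma^k-\nabla G(\beta^k)\|\le CJ^2\rho$ for all $k<K$.
\end{lemma}
\begin{proof}
In this proof, $\Eb$ acts on a new pair $(X,Y)$. In Case 1, put $\Gamma^k=\Eb[\alpha^k]$. Then $\|\Gamma^k-\nabla G(\beta^k)\|\le\|\varPsi^k-F^k\|_2$. In Case 2, put
\[
\Gamma^k=\Eb[\alpha^k]+\Bc(A^k,b^k)=\Eb\Big[\nabla_\beta f\,\big(\nabla g(\varPsi^k)+\nabla^2g(\varPsi^k)(F^k-\varPsi^k)\big)\Big].
\]
Then \ref{A5} gives $\|\Gamma^k-\nabla G(\beta^k)\|\le\frac12\|\varPsi^k-F^k\|_2^2$. In either case, Lemma \ref{l:track} bounds this bias by $CJ^2\rho$.

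We estimate $\tilde\Gamma^k-\Gamma^k$ in Case 2; in Case 1 the terms with $\Bc$ are absent. By bilinearity,
\[
\Gamma^k-\Gamma^p=\Eb[\alpha^k-\alpha^p]+\Bc(A^k-A^p,b^k)+\Bc(A^p,b^k-b^p),
\]
and \eqref{eq:rec} estimates these three terms. We have $\|\beta^k-\beta^p\|\le h$ and, by Step 2, $\|\varPsi^k(x)-\varPsi^p(x)\|\le h$ for $k\ge1$. Hence $\alpha^k-\alpha^p$, $A^k-A^p$, and $b^k-b^p$ are bounded by $2h$ everywhere; the first two bounds also hold for $k=0$. In addition, $\|b^k\|\le4$ and $\|A^p\|\le1$.

Conditionally on the past, Lemma \ref{l:bilinear} thus applies to both estimates in \eqref{eq:rec}. Their candidate sets have at most $|\Dc|^2$ elements, and by \eqref{eq:dict} we may take $e=\rho/4$ and $e=\rho/h$, respectively. Using \eqref{eq:Bern} for the remaining term, we get
\[
\big\|(\tilde\Gamma^k-\tilde\Gamma^p)-(\Gamma^k-\Gamma^p)\big\|\le Ch\big(\sqrt{z_0/n}+z/n\big)+C\rho\le C\rho
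\]
with probability at least $1-C\e^{-z_0}$. Summation along the chain of parents gives $\|\tilde\Gamma^k-\Gamma^k\|\le CJ\rho$.
\end{proof}

\subsection{Rate of convergence}

\begin{theorem}\label{t:upper}
Let $\Hc$ be any class, not necessarily convex, and let $K$ and $z$ be given by \eqref{eq:par}. In both cases, the method of Section \ref{s:method} satisfies
\[
\Eb\big[V(\hat\beta,\hat\varPsi)\big]\le CJ^4/K^2 .
\]
It uses at most $CzK^3$ observations in Case 1, and at most $CJ(K^3+zK^2)$ observations in Case 2.
\end{theorem}
\begin{proof}
With probability at least $1-CK^2\e^{-z_0}=1-C\rho^2$, property \eqref{eq:dict} holds, the conclusion of Lemma \ref{l:grad} holds in all epochs, and $\|\hat\varPsi-F_{\hat\beta}\|_2\le C\rho$ by Lemma \ref{l:LS}. On this event, since $\nabla G$ is $2$-Lipschitz,
\[
G(\beta^{k+1})\le G(\beta^k)-\rho\|\tilde\Gamma^k\|+CJ^2\rho^2 .
\]
Summing over all $K^2$ iterations and using \ref{A3}, we see that the smallest $\|\tilde\Gamma^k\|$ is at most $CJ^2\rho$. Hence $\|\nabla G(\hat\beta)\|\le CJ^2\rho$. Outside this event $V\le9$, and the first assertion follows.

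In one epoch, Step 1 reads at most $2KB$ observations. In Step 3, we have $hK=K$ once, and $hK=2^j$ exactly $K/2^{j+1}$ times for each $j<J$. This step therefore reads at most $C(z_0K^2+zJK)$ observations per epoch. It remains to multiply by $K$ and to add $CzK^2$ for the anchors, $\Dc$, and $\hat\varPsi$.
\end{proof}

\section{Lower Bounds}

Fix $\eps\in(0,1/2)$ and integers $d,q\ge1$. Throughout this section, $m$ is an integer such that
\begin{equation}\label{eq:m}
C_0\ln(dq/\eps)\le m\le\eps^{-1/9},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. In particular, $m$ exceeds any absolute constant that appears below. We set
\[
\eta\triangleq4\eps,\qquad\lambda\triangleq m^3\eta,\qquad T\triangleq\big\lfloor1/(m^2\lambda)\big\rfloor,\qquad n_*\triangleq\big\lfloor(m\delta)^{-2}\big\rfloor,
\]
where $\delta\in[m^3\lambda,m^{-2}]$ will be specified in each proof.

As in \cite{Arj,CDHS}, the hard problems consist of stages that have to be passed in order. Here each of the $T$ stages hides a vector of $m$ signs, and the objective has a large decrease only in the corresponding orthant. A slight tilt at the entrance to the stage points to that orthant, so the entrance is not stationary. In the main construction, detecting the tilt is as costly as a new regression on all $d$ contexts.

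\subsection{A chain of hidden orthants}

Write $\beta=(\beta_1,\dots,\beta_T)$ with $\beta_t\in\Rb^m$. Given signs $s_1,\dots,s_T\in\{\pm1\}^m$, let $\bar\beta_{tj}\triangleq s_{tj}\beta_{tj}$. Fix a smooth function $\chi:\Rb\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Fix also a smooth, odd, nondecreasing function $\kappa:\Rb\to[-2,2]$ that is the identity on $[-1,1]$ and is constant on $[2,\infty)$. Define
\[
\chi_t\triangleq\prod_{j=1}^m\chi(\bar\beta_{tj}),\qquad\omega_t\triangleq(1-\chi_t)\prod_{i<t}\chi_i .
\]
The weights $\omega_t$ are nonnegative, have a sum of at most one, and select the first unfinished stage.

\begin{lemma}\label{l:weights}
If functions $\phi_t(\beta)$ and their first two derivatives are bounded by $1$ in norm, then $\sum_t\omega_t\phi_t$ and its first two derivatives are bounded by an absolute constant.
\end{lemma}

We defer the proof to the Appendix.

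Let $R(0)=0$, and let $R'$ vanish outside $[0,3]$, equal $2m\lambda$ on $[\delta/2,2]$, and be continuous and linear on the two remaining intervals. Put
\[
\mu_t\triangleq-\frac{\delta}{2m}\ln\sum_{j=1}^m\e^{-2m\bar\beta_{tj}/\delta},\qquad
U(\beta)\triangleq\sum_{t=1}^T\Big(\eta\sum_{j=1}^m\sqrt{\delta^2+\beta_{tj}^2}-R(\mu_t)\Big).
\]
We have $\min_j\bar\beta_{tj}-\delta/2\le\mu_t<\min_j\bar\beta_{tj}$. The derivatives $\partial\mu_t/\partial\bar\beta_{tj}$ are nonnegative with sum one, and $\|\nabla^2\mu_t\|\le2m/\delta$. Since $U$ is separable across stages, $\nabla U$ has the Lipschitz constant $(\eta+4m\lambda+4m^2\lambda)/\delta\le9/m$. Furthermore, $\|\nabla U\|\le3m\lambda T\le3/m$ and $U(0)-\inf U\le6m\lambda T\le6/m$.

We say that $\beta$ is \emph{at the gate} $(t,j)$ if all coordinates of $\bar\beta_1,\dots,\bar\beta_{t-1}$ are at least $2$, and $\bar\beta_{tj}\le\delta$. At such a point $\omega_t=1$ and the other weights vanish, and this remains true under small changes of $\beta_t$. A continuously differentiable function $S$ is a \emph{tilt} if $|S|\le1/4$ and $\|\nabla S\|\le\lambda$ everywhere, and
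\begin{equation}\label{eq:tilt}
\partial S/\partial\bar\beta_{tj}\le-2\eta\,\mathbf 1_{\{\bar\beta_{tj}\ge-\delta\}}\qquad\text{at every gate }(t,j).
\end{equation}

\begin{lemma}\label{l:land}
If $G=U+S$ with a tilt $S$, then \textup{\ref{A3}} holds, and $\|\nabla G(\beta)\|\ge2\eps$ unless $\bar\beta_{tj}\ge2$ for all $t$ and $j$.
\end{lemma}
\begin{proof}
We have $G(0)-\inf G\le6/m+1/2\le1$. Let $t$ be the first stage with $\min_j\bar\beta_{tj}<2$. If some $\bar\beta_{tj}\le\delta$, then $\beta$ is at the gate $(t,j)$. As $R(\mu_t)$ is nondecreasing in $\bar\beta_{tj}$,
\[
\frac{\partial G}{\partial\bar\beta_{tj}}\le\frac{\eta\,\bar\beta_{tj}}{\sqrt{\delta^2+\bar\beta_{tj}^2}}-2\eta\,\mathbf 1_{\{\bar\beta_{tj}\ge-\delta\}}\le-\frac\eta2 .
\]
Otherwise $\mu_t\in[\delta/2,2]$, and $\sum_j\partial G/\partial\bar\beta_{tj}\le m\eta-2m\lambda+\sqrt m\,\lambda\le-\sqrt m\,\lambda$. Then $\|\nabla G\|\ge\lambda$.
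\end{proof}

All our problems based on $U$ have the following random structure. The pairs $(s_t,\xi_t)$ are independent across $t$. Each $s_t$ is uniform, and $\xi_t$ is a random function of the context with values in $[-1,1]^m$. Given these pairs and $X$, the variable $Y$ consists of independent \emph{labels} $Y_{tj}\in\{\pm1\}$ with means $\xi_{tj}(X)$. Each component of $f$ is a multiple of $U$ plus a sum $\sum_t\omega_t\phi_t(\beta,x,Y_t)$, with fixed functions $\phi_t$.

Divide the run of a method into $T$ consecutive blocks, and let $L-1$ bound its total number of calls. A \emph{guesser} for stage $t$ is a randomized procedure that knows all contexts, reads the labels $Y^i_t$ only for the indices $i$ of one block, and returns a list of $L$ sign vectors. For a stream method, these indices are independent of the data. For a method that chooses its indices adaptively, the guesser may do the same.

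\begin{lemma}\label{l:blocks}
Suppose that $G-U$ is a tilt for every realization of the problem, and that for each $t$ every guesser lists $s_t$ with probability at most $1/(2T)$. Then $\Eb\|\nabla G(\hat\beta)\|^2\ge2\eps^2$ for some realization.
\end{lemma}
\begin{proof}
Obtain $f^{[t]}$ from $f$ by replacing $R(\mu_i)$ and $\chi_i$ with zero for all $i\ge t$. This function involves only $s_1,\dots,s_{t-1}$ and $Y_1,\dots,Y_t$. Put $\sign0=1$. If $\sign\beta_i\ne s_i$ for all $i\ge t$, then $\min_j\bar\beta_{ij}\le0$ for these $i$, and so $f=f^{[t]}$ in a neighborhood of $\beta$.

Consider the simulated run in which the calls of block $t$ are answered with $f^{[t]}$, and regard the output as a point of block $T$. Given the contexts, the data of the other stages are independent of those of stage $t$. A guesser can thus reproduce the first $t$ blocks of this run and list the vectors $\sign\beta_t$ for all their points. With probability at least $1/2$, for no $t$ does this list contain $s_t$. On this event, the true and simulated runs coincide, by induction on the calls, and $\sign\hat\beta_T\ne s_T$. Lemma \ref{l:land} then gives $\|\nabla G(\hat\beta)\|^2\ge4\eps^2$. Averaging over the realizations completes the proof.
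\end{proof}

We hide the signs by matching moments, a technique from the estimation of nonsmooth functionals \cite{CL,LNS}. The following version allows for adaptive reading. It is also proved in the Appendix.

\begin{lemma}\label{l:moments}
Let $\xi$ and $\xi'$ be random vectors in $[-\gamma,\gamma]^I$, where $I$ is finite and $\gamma\le1$. Suppose $\Eb\prod_{i\in I'}\xi_i=\Eb\prod_{i\in I'}\xi'_i$ whenever $I'\subseteq I$ and $|I'|<\ell$. A procedure adaptively reads at most $\ell/(8\gamma^2)$ signs, which are conditionally independent with means $\xi_i$ in one experiment and $\xi'_i$ in the other. Then the two distributions of its output are within $2\e^{-\ell/2}$ in total variation.
\end{lemma}

\subsection{Outer functions with a Lipschitz gradient}

\begin{theorem}\label{t:lower1}
Suppose $\Hc$ is convex and symmetric, \eqref{eq:m} holds, and $d\le\fat(m^7\eps)$. For every $q$-point stream method with
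\[
N\le m^{-20}\,d\,\eps^{-3}
\]
visits, there is a problem satisfying \textup{\ref{A1}--\ref{A4}}, with $n_f=2m+1$, on which $\Eb\|\nabla G(\hat\beta)\|^2\ge2\eps^2$. This holds even if the method knows the distribution of $X$.
\end{theorem}
\begin{proof}
Take $\delta=m^3\lambda=4m^6\eps$. Since $7\delta\le m^7\eps$, there are $d$ points that are $7\delta$-shattered; let $X$ be uniform on them. Given the signs, independently for each $(t,j,x)$, draw $\sigma\in\{\pm1\}^{4m}$ uniformly subject to $\prod_i\sigma_i=s_{tj}$, and set $\xi_{tj}(x)=\frac{\pi\delta}{2}\sum_i\sigma_i$. If $k$ of the $\sigma_i$ are negative, then $\xi_{tj}(x)/\delta=\pi(2m-k)$. Therefore
\begin{equation}\label{eq:phase}
\cos\big(\xi_{tj}(x)/\delta\big)=s_{tj},\qquad|\xi_{tj}(x)|\le7m\delta .
\end{equation}
Any $4m-1$ of the $\sigma_i$ are independent and uniform. Hence the moments of $\xi_{tj}(x)$ of order below $4m$ do not depend on $s_{tj}$.

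Define $f=(2U,v,\zeta)$ and $g(u,v,\zeta)=u/2+g_0(v,\zeta)$, where $v,\zeta\in\Rb^m$ and
\begin{equation}\label{eq:inst}
\begin{gathered}
v_j=\frac1m\sum_t\omega_t\,\kappa(\beta_{tj}),\qquad\zeta_j=\frac1m\sum_t\omega_t\,Y_{tj},\\
g_0(v,\zeta)=-2\eta\delta\sum_{j=1}^m\kappa\Big(\frac{mv_j}{\delta}\Big)\cos\Big(\frac{m\zeta_j}{\delta}\Big).
\end{gathered}
\end{equation}
By Lemma \ref{l:weights}, the map $\beta\mapsto(v,\zeta)$ and its first two derivatives are bounded by $C/\sqrt m$. Together with the bounds on $U$, this gives \ref{A2}. The function $g_0$ is separable in the pairs $(v_j,\zeta_j)$, and thus
\begin{equation}\label{eq:g0}
\|\nabla g_0\|\le Cm^{3/2}\eta\le\lambda/2,\qquad\|\nabla^2g_0\|\le Cm^2\eta/\delta\le m^{-3},\qquad\|\nabla^3g_0\|\le Cm^3\eta/\delta^2 .
\end{equation}
This gives \ref{A1}. The components $2U$ and $v_j$ do not depend on $(x,y)$, and $|\Eb[\zeta_j\mid X]|\le7\delta$. So \ref{A4} follows from Lemma \ref{l:cube}.

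The function $S=G-U=\Eb\big[g_0(v,\Eb[\zeta\mid X])\big]$ satisfies $|S|\le4m\eta\delta$ and $\|\nabla S\|\le\lambda/2$. At a gate of stage $t$, as a function of $\beta_t$, it is locally equal to
\[
-2\eta\delta\sum_{j=1}^m\kappa\big(\kappa(\bar\beta_{tj})/\delta\big),
\]
by \eqref{eq:phase} and because $\kappa$ is odd. This implies \eqref{eq:tilt}, so $S$ is a tilt.

We use blocks of $dn_*$ visits. They cover the run, because $Tdn_*\ge d/(256\,m^{19}\eps^3)\ge N$. By the Chernoff bound, with probability at least $1-d\,\e^{-n_*/3}$, no context occurs more than $2n_*$ times among the distinct observations of a given block. Fix such contexts. For each pair $(j,x)$, apply Lemma \ref{l:moments} to the labels $Y^i_{tj}$ of the block with $X^i=x$. All of them have the mean $\xi_{tj}(x)$, and we take $\ell=4m$ and $\gamma=7m\delta$. This is allowed since $2n_*\le1/(98m\delta^2)$.

Given $s_t$, these $dm$ groups of labels are independent. Their joint distribution is therefore within $2dm\,\e^{-2m}$ of the one for $s_t=(1,\dots,1)$. Thus a guesser succeeds with probability at most
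\[
L\,2^{-m}+2dm\,\e^{-2m}+d\,\e^{-n_*/3}.
\]
As $L\le qd\eps^{-3}$, $T\le1/\eps$, and $n_*\ge m^2$, this is at most $1/(2T)$ by \eqref{eq:m}. The assertion follows from Lemma \ref{l:blocks}.
\end{proof}

\begin{remark}\label{r:convex}
The function $g$ can be made convex. Add $\frac12m^{-3}\|(v,\zeta)\|^2$ to $g$, which makes it convex by \eqref{eq:g0}, and subtract $m^{-3}\|v\|^2$ from the first component of $f$. Then $S$ changes by $\frac12m^{-3}\|\Eb[\zeta\mid X]\|_2^2$. This term is locally constant in $\beta_t$ at the gates of stage $t$, and its value and gradient are at most $Cm^{-2}\delta^2\le\lambda/2$. Hence $S$ remains a tilt. Finally, replace $g$ by its infimal convolution with the norm. The result is convex, satisfies \ref{A1}, and is unchanged where $\|\nabla g\|\le1$, which includes the range of $F_\beta$.
\end{remark}

\begin{remark}\label{r:three}
Suppose the $d$ contexts split into $m$ equal groups $j(x)$, and $\Hc$ realizes on them every function of $j(x)$ with values in $[-2/m,2/m]$. Then $n_f=3$ suffices. Take $f=(2U,v_{j(x)},\zeta_{j(x)})$ and $g_0(v,\zeta)=-2m\eta\delta\,\kappa(mv/\delta)\cos(m\zeta/\delta)$. The objective $G$ is the same as before. The first two derivatives of $g_0$ are at most $Cm^2\eta$ and $Cm^{-3}$, and the rest of the proof is unchanged.
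\end{remark}

A method that stores observations and selects them by their contexts is not a stream method. For some classes, this additional freedom does not help. Consequently, in Case 1 the dependence of Theorem \ref{t:upper} on the entropy cannot be improved, beyond logarithms, by any method whose calls are counted.

\begin{theorem}\label{t:any}
Suppose \eqref{eq:m} holds with $q=1$. There is a convex symmetric class with $H(\gamma)\le m^{13}d\,(\eps/\gamma)^2$ for all $\gamma\le\eps$, for which the conclusion of Theorem \textup{\ref{t:lower1}} holds for every method that makes $N\le m^{-20}d\eps^{-3}$ calls with adaptively chosen indices.
\end{theorem}
\begin{proof}
Let $X$ be uniform on the field with $2^m$ elements. Let $\tau$ map half of the field to $1$ and the other half to $-1$. Put $\delta=4m^6\eps$ and $\ell=d+4m$. Let $\Hc$ be the convex hull of the functions $\pm\frac{\pi\delta}{m}\,\tau\circ P$, where $P$ ranges over the polynomials of degree below $\ell$. By Maurey's sampling argument, each element of $\Hc$ is within $\gamma$, in any $L^2(\mu)$, of an average of $\lceil(\pi\delta/(m\gamma))^2\rceil$ of these $2^{m\ell+1}$ functions. This gives the entropy bound.

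Set $\xi_{tj}=0$ if $s_{tj}=1$, and $\xi_{tj}=\pi\delta\,\tau\circ P_{tj}$ otherwise, with independent uniform polynomials $P_{tj}$. Then \eqref{eq:phase} holds. The problem \eqref{eq:inst} satisfies \ref{A4} by convexity, and the other assumptions and the tilt property are verified as before.

We may assume that only the indices $1,\dots,N$ are called. Their contexts are distinct with probability at least $1-N^22^{-m}$. The values of $P_{tj}$ at any $\ell$ distinct points are independent and uniform. Hence, for distinct contexts and any $s_t$, every product of between $1$ and $\ell-1$ of the variables $\xi_{tj}(X^i)$, with distinct pairs $(i,j)$, has mean zero. In a block of $dn_*$ calls, a guesser reads at most $mdn_*\le\ell/(8\pi^2\delta^2)$ labels. By Lemma \ref{l:moments}, it succeeds with probability at most $(L+N^2)2^{-m}+2\e^{-2m}\le1/(2T)$, and Lemma \ref{l:blocks} applies.
\end{proof}

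\subsection{Outer functions with a Lipschitz Hessian}

Part (i) below is a counterpart of the bound of \cite{Arj} under the uniform conditions \ref{A2}, and part (ii) is the classical bound for regression. Part (iii) shows that, for classes of finite dimension $d$, the term $d\eps^{-2}$ is needed even if the model error is dropped from $V$.

\begin{theorem}\label{t:lower2}
Suppose $\Hc$ is convex and symmetric and \eqref{eq:m} holds. Consider a $q$-point stream method with $N$ visits. Under each of the following conditions, there is a problem satisfying \textup{\ref{A1}--\ref{A5}} on which $\Eb[V(\hat\beta,\hat\varPsi)]\ge2\eps^2$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $N\le m^{-20}\eps^{-3}$, with $n_f=1$;
\item $d\le\fat(8\eps)$ and $N\le2^{-11}d\eps^{-2}$, with $n_f=1$;
\item $d\le\fat(m^3\sqrt\eps)$ and $N\le m^{-12}d\eps^{-2}$, with $n_f=2m+1$.
\end{enumerate}
In \textup{(i)} and \textup{(iii)}, the bound holds for $\Eb\|\nabla G(\hat\beta)\|^2$ alone.
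\end{theorem}
\begin{proof}
We use the fact that the Kullback--Leibler divergence between random signs with means $\xi$ and $-\xi$ is at most $4\xi^2$ when $|\xi|\le1/2$.

(i) Let $X$ be constant, $\delta=4m^6\eps$, and $\xi_{tj}=2m^2\eta\,s_{tj}$. Take $g(u)=u$ and
\[
f=U-\frac1{m^2}\sum_t\omega_t\sum_jY_{tj}\,\kappa(\beta_{tj}).
\]
By Lemma \ref{l:weights}, \ref{A2} holds and $S=-2\eta\sum_t\omega_t\sum_j\kappa(\bar\beta_{tj})$ is a tilt. We use blocks of $n_*$ visits. Since $|\xi_{tj}|\le\delta$, Pinsker's inequality bounds the total variation distance between the two possible distributions of the labels $Y^i_{tj}$ of a block by $\sqrt{2n_*}\,\delta\le1/2$. The larger posterior probability of the two values of $s_{tj}$ thus has mean at most $3/4$. By independence across $j$, a guesser succeeds with probability at most $L(3/4)^m\le1/(2T)$. Lemma \ref{l:blocks} applies.

(ii) Let $X$ be uniform on $d$ points that are $8\eps$-shattered. Take $g=0$ and $f=Y/2$, where $Y\in\{\pm1\}$ and $\Eb[Y\mid X=x]=16\eps s_x$, with independent uniform signs $s_x$. Reversing one sign changes the distribution of $N$ observations by a divergence of at most $1024N\eps^2/d\le1/2$, and so by at most $1/2$ in total variation. Therefore $\sign\hat\varPsi(x)\ne s_x$ with probability at least $1/4$, for each $x$. It follows that $\Eb[V]\ge\frac18(8\eps)^2$.

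(iii) Repeat the proof of Theorem \ref{t:lower1} with $\delta=m^2\sqrt\eps$, which is admissible by \eqref{eq:m}. Now \eqref{eq:g0} gives $\|\nabla^3g_0\|\le C/m$, so that \ref{A5} holds, and $Tdn_*\ge d/(16\,m^{11}\eps^2)\ge N$.
\end{proof}

\subsection{Optimal rates}

The upper and lower bounds involve $\fat(\cdot)$ at scales that differ by logarithmic factors. A mild growth condition removes this difference.

\begin{corollary}\label{c:main}
Suppose $\Hc$ is convex and symmetric, and $1\le\fat(\gamma/2)\le C_\Hc\fat(\gamma)<\infty$ for all small $\gamma$. Let $n_f$ be bounded by a fixed power of $\ln(1/\eps)$. Then, as $\eps\to0$, the second formula in \eqref{eq:main} holds up to powers of $\ln(1/\eps)$. So does the first, provided $n_f\ge C\ln(\fat(\eps)/\eps)$.
\end{corollary}
\begin{proof}
For the upper bounds, use \eqref{eq:MV} and Theorem \ref{t:upper} with $K$ of order $\eps^{-1}\ln^2(1/\eps)$. For the lower bounds, take $m=\lceil C_0\ln(2\fat(\eps)/\eps)\rceil$, which is $\Oc(\ln(1/\eps))$ by the growth condition. Apply Theorem \ref{t:lower1} with $d=\fat(m^7\eps)$ and Theorem \ref{t:lower2}(i)--(ii) with $d=\fat(8\eps)$, adding zero components to $f$ if necessary. By the growth condition, a polylogarithmic change of the scale changes $\fat$ by a polylogarithmic factor.
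\end{proof}

\begin{example}
We derive the table of the Introduction.

Consider the linear architecture $\Phi(X)^\top\theta$ of \cite{SR}, with a fixed $n_f\ge3$, with $\|\Phi(X)\|\le1$, and with all eigenvalues of $\Eb[\Phi\Phi^\top]$ at least $1/(2M)$. Taking the trace gives $n_\theta\le2Mn_f$. If the architecture represents every $F_\beta$, then \ref{A4} holds for the span of the constants and the entries of $\Phi$, with values truncated to $[-1,1]$. This class has $\fat\le n_\theta n_f+1$. Theorem \ref{t:upper} thus gives $\widetilde\Oc(M\eps^{-3})$ observations in Case 1 and $\widetilde\Oc(\eps^{-3}+M\eps^{-2})$ in Case 2. The tabular model on $d$ equally likely contexts has $M=d/2$. By Remark \ref{r:three} and Theorem \ref{t:lower2}, neither bound can be improved by more than powers of $\ln(M/\eps)$, in the range allowed by \eqref{eq:m}.

For the class $\{\langle\theta,\cdot\rangle:\|\theta\|\le1\}$ on the unit ball of $\ell^2$, which contains every kernel model with a bounded kernel and a bounded norm after normalization, $\fat(\gamma)$ is of order $\gamma^{-2}$. The two complexities are $\widetilde\Theta(\eps^{-5})$ and $\widetilde\Theta(\eps^{-4})$. Remark \ref{r:three} applies with the contexts $(e_{j(i)}+e_{m+i})/\sqrt2$, $i=1,\dots,d$, where $\{e_i\}$ is the standard basis and $d$ is the largest multiple of $m$ not exceeding $1/(98\delta^2)$.

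For a H\"older ball of order $\nu$ on $[0,1]^{n_X}$, $\fat(\gamma)$ is of order $\gamma^{-n_X/\nu}$, and Corollary \ref{c:main} gives the last row.
\end{example}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{l:weights}]
By the product rule and the inequality $\sum_t\omega_t\le1$, it is enough to treat constants $\phi_t=c_t\in[-1,1]$. Indeed, for unit vectors $w$ and $w'$, the mixed term $\sum_t\langle\nabla\omega_t,w\rangle\langle\nabla\phi_t,w'\rangle$ at a given point is a directional derivative of $\sum_tc_t\omega_t$, with $c_t=\langle\nabla\phi_t,w'\rangle$.

Number the $mT$ coordinates stage by stage, and put $p_i=\chi(\bar\beta_i)$. Consider independent trials with the success probabilities $p_i$. Then $\omega_t$ is the probability that the first failure occurs in stage $t$. Thus $P=\sum_tc_t\omega_t$ is multilinear in the $p_i$. A trial matters only if all earlier ones succeed, and so
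\[
\Big|\frac{\partial P}{\partial p_i}\Big|\le2\prod_{l<i}p_l,\qquad
\Big|\frac{\partial^2P}{\partial p_i\,\partial p_k}\Big|\le2\prod_{l<k,\ l\ne i}p_l\quad(i<k).
\]
The function $1-\chi$ is nonnegative and has a bounded second derivative, which implies $(\chi')^2\le C(1-\chi)$. Hence
\[
\|\nabla_\beta P\|^2\le C\sum_i(1-p_i)\prod_{l<i}p_l\le C .
\]
The diagonal entries of $\nabla^2_\beta P$ are at most $2\max|\chi''|$ in absolute value. The sum of the squares of its other entries is at most
\[
C\sum_{i<k}(1-p_i)(1-p_k)\prod_{l<k,\ l\ne i}p_l\le C,
\]
because each summand is the probability that the first two failures occur at $i$ and $k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:moments}]
We may assume that the procedure is deterministic and reads exactly $n\le\ell/(8\gamma^2)$ distinct signs. For a sequence of answers $y\in\{\pm1\}^n$, let $i_k(y)$ be the $k$th index read; it depends only on $y_1,\dots,y_{k-1}$. For a set $E$ of such sequences and a complex number $w$, define
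\[
P_\xi(w)\triangleq2^{-n}\sum_{y\in E}\Eb\prod_{k=1}^n\big(1+w\,\xi_{i_k(y)}\,y_k\big).
\]
Then $P_\xi(1)$ is the probability of $E$ in the first experiment. By the moment condition, the polynomial $P_\xi-P_{\xi'}$ is divisible by $w^\ell$.

For every complex $c$, we have $\frac12(|1+c|+|1-c|)\le(1+|c|^2)^{1/2}$. Taking absolute values, extending the sum to all $y$, and summing successively over $y_n,\dots,y_1$, we obtain, for $|w|=\e$,
\[
|P_\xi(w)|\le(1+\e^2\gamma^2)^{n/2}\le\e^{\ell/2}.
\]
The same bound holds for $\xi'$. The maximum principle for $(P_\xi-P_{\xi'})/w^\ell$ on the disk $|w|\le\e$ now yields $|P_\xi(1)-P_{\xi'}(1)|\le2\e^{-\ell/2}$.
\end{proof}

\end{document}
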